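# On the budgeted minimum $s-t$ cut relaxation: a short proof of the Aissi–Mahjoub theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the linear relaxation of the minimum $s-t$ cut problem with $k-1$ budget constraints and nonnegative costs, in a directed graph whose nonterminal nodes all lie on $s-t$ paths. Aissi and Mahjoub proved that the minimal optimal basic solutions are integral for every nonnegative objective exactly when there is no FRACTIONAL set. This is a chain of at most $k$ cuts, some convex combination of which is a minimal basic solution and gives positive weight to a cut exceeding a budget. We give a short, self-contained proof. It averages the level sets of the potentials and then counts the resulting weights, with no graph contraction and no induction. One rescaling of distances shows that a failure of integrality is always witnessed by the 0–1 objective of a single path.

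**Keywords** Minimum $s-t$ cut · Budget constraints · Extreme points · Level sets

**Mathematics Subject Classification** 90C27 · 90C05 · 90C57

## 1 Introduction

This paper concerns minimum cuts that must respect several budgets. The data are a directed graph $G=(V,A)$, a source $s$, a sink $t$, cost functions $c^1,\dots,c^k:A\to\mathbb Z_+$, and bounds $b_1,\dots,b_{k-1}$. An $s-t$ *cut* is a node set $C$ containing $s$ but not $t$. We write $c^h(C)$ for the total $c^h$ cost of the arcs leaving $C$. The cut is *feasible* if $c^h(C)\le b_h$ for all $h<k$. The *budgeted minimum $s-t$ cut problem* (BMCP) asks for a feasible cut of least $c^k$ cost.

Problems of this kind model the containment of damage and the search for small communities in networks [6]. One budget already makes the problem strongly NP-hard [8], so it is useful to know when linear programming solves it. Aissi and Mahjoub [1, Theorem 1] characterized the integrality of the minimal optimal basic solutions by the absence of certain chains of cuts. Our purpose is to simplify the proof of that theorem.

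### 1.1 Related work

In the absence of budgets, Garg and Vazirani [5] describe the vertices and edges of the polyhedron studied here, and Skutella and Weber [9] describe the dominant of the $s-t$ cut polytope. For one budget, Chestnut and Zenklusen [3] relate the BMCP to network flow interdiction.

The closest work is [1], and its proof of the characterization is the only one we know. It proceeds through seven lemmas. In one direction, it contracts the tight arcs of value zero, shows that contraction preserves basic solutions, and bounds the size of the contracted graph by a rank count. It then decomposes the contracted solution into nested cuts and lifts them back to $G$. In the other direction, it builds a path inductively through the classes of nodes of equal potential. The use of level sets as the cuts, and of a path as the objective, both come from [1].

Our tools are also known. Cutting the potentials at a uniform threshold is a standard proof of integrality for the ordinary minimum cut relaxation; see Bertsimas, Teo and Vohra [2]. Hayrapetyan et al. [6] use threshold rounding in the presence of a budget. The dimension count in Lemma 2 is the one behind Dubins' theorem [4] on extreme points under additional linear constraints. Yang and Yang [10, Theorem 1] combine level sets with such a bound to describe extreme monotone functions under linear constraints. We do not invoke any of these results in our proof.

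### 1.2 Our contributions

We prove the theorem of [1] for every $k$, under the same assumptions. The main simplification is to decompose first and count afterwards. A single inequality shows that every minimal solution, basic or not, is the average of its level sets. The weights of this average can be varied subject to only $k$ linear conditions, one for their sum and one for each budget. A basic solution therefore uses at most $k$ cuts. This removes the contraction, the transfer of extremality, the rank count in the contracted graph, and the lifting.

For the converse, we replace the inductive path construction by one observation: if every $s-t$ path had length greater than one, the arc variables could all be scaled down.

### 1.3 Organization

Section 2 states and proves the theorem, and then derives two consequences. Section 3 concludes.

## 2 Structure of the minimal solutions of the linear relaxation

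The relaxation has a length $d_{uv}$ for each arc and a potential $p_u$, unrestricted in sign, for each node. Writing $c^hd=\sum_{(u,v)\in A}c^h_{uv}d_{uv}$, it reads

$$
\begin{aligned}
\min\quad & c^kd && &&\text{(1a)}\\
& d_{uv}\ge p_u-p_v,\quad d_{uv}\ge 0 &&\text{for all }(u,v)\in A, &&\text{(1b)}\\
& p_s=1,\quad p_t=0, && &&\text{(1c)}\\
& c^hd\le b_h &&\text{for }h=1,\dots,k-1. &&\text{(1d)}
\end{aligned}
$$

Let $P$ be the polyhedron defined by (1b)–(1d). Its points $x=(d,p)$ are called *solutions*, and its extreme points *basic solutions*. A solution is *fractional* if one of its coordinates is not an integer. Throughout, we keep the standing assumption of [1].

**Assumption 1** Each node other than $s$ and $t$ lies on a directed $s-t$ path.

The *incidence vector* of an $s-t$ cut $C$ is $x^C=(d^C,p^C)$, where $d^C$ is the 0–1 vector of the arcs leaving $C$ and $p^C$ is the 0–1 vector of $C$. Incidence vectors satisfy (1b) and (1c). Hence a convex combination of them belongs to $P$ as soon as it satisfies the budget constraints (1d).

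**Example 1** Let $G$ be the path $s,v,t$, with $k=2$ and $b_1=1$. Give the arcs $(s,v)$ and $(v,t)$ the cost pairs $(c^1,c^2)=(0,1)$ and $(2,0)$, respectively. The cut $\{s\}$ is feasible and $\{s,v\}$ is not. The unique optimum of (1) is $d_{sv}=d_{vt}=p_v=\frac12$, the midpoint of their incidence vectors.

The next two notions are taken from [1].

**Definition 1** A solution $(d,p)$ is *minimal* if there is no solution $(d',p')$ with $d'\le d$ and $d'\ne d$.

**Definition 2** A set of $s-t$ cuts $C^1\subsetneq\dots\subsetneq C^r$, with $1<r\le k$, is FRACTIONAL if there are weights $\alpha_1,\dots,\alpha_r\ge0$ of sum one such that

1. $\sum_i\alpha_ix^{C^i}$ is a minimal basic solution, and
2. some cut $C^q$ with $\alpha_q>0$ is infeasible.

In [1], the positivity of $\alpha_q$ is stated in the sentence following Definition 3, rather than inside it. It has to be read as part of the definition, as the example shows.

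**Example 1 continued** For $b_1=1$, the two cuts form a FRACTIONAL set. For $b_1=0$, the only basic solution is $x^{\{s\}}$, which is minimal and integral. If the weights $(1,0)$ were admitted, the two cuts would still form a FRACTIONAL set, and the theorem would fail.

We can now state the main result. As in the proof given in [1], the graph and the budget constraints are fixed, while the objective varies.

**Theorem 1** (Aissi and Mahjoub [1]) *Let $G$ satisfy Assumption 1, and fix $c^1,\dots,c^{k-1}:A\to\mathbb Z_+$ and $b_1,\dots,b_{k-1}$. The following are equivalent.*

(i) *For every $c^k:A\to\mathbb Z_+$, relaxation (1) has no fractional minimal optimal basic solution.*

(ii) *There is no* FRACTIONAL *set of $s-t$ cuts.*

*Moreover, if* (ii) *fails, then* (i) *fails with $c^k$ equal to the 0–1 vector of the arcs of some $s-t$ path.*

The proof uses three lemmas, which are independent of one another. The first produces the cuts.

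**Lemma 1** *Every minimal solution is a convex combination, with positive weights, of the incidence vectors of nested $s-t$ cuts.*

*Proof* Let $x=(d,p)$ be minimal. For each $\theta\in[0,1)$, the level set $C_\theta=\{u\in V:p_u>\theta\}$ is an $s-t$ cut. The distinct level sets form a chain $C^1\subsetneq\dots\subsetneq C^r$, and each $C^i$ occurs for $\theta$ in an interval of length $\alpha_i>0$. Consider their average

$$\bar x=(\bar d,\bar p)=\int_0^1x^{C_\theta}\,\mathrm d\theta=\sum_{i=1}^r\alpha_ix^{C^i}.$$

We show that $\bar x=x$. An arc $(u,v)$ leaves $C_\theta$ exactly when $p_v\le\theta<p_u$, so

$$\bar d_{uv}=\operatorname{length}\{\theta\in[0,1):p_v\le\theta<p_u\}\le\max\{p_u-p_v,0\}\le d_{uv}.\tag{2}$$

Since the costs are nonnegative, $\bar x$ satisfies the budgets and so lies in $P$. Minimality now gives $\bar d=d$.

Thus equality holds throughout (2), and every arc with $p_u>p_v$ has both potentials in $[0,1]$. Along an $s-t$ path, the potential can therefore neither drop below $0$ nor come down from above $1$. As it starts at $1$ and ends at $0$, it stays in $[0,1]$. By Assumption 1, $0\le p_u\le1$ for every node $u$, and hence $\bar p_u=\operatorname{length}[0,p_u)=p_u$. □

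The second lemma counts the cuts.

**Lemma 2** *Let $x=\sum_{i=1}^r\alpha_ix^{C^i}$ be a convex combination with positive weights, where $C^1\subsetneq\dots\subsetneq C^r$ are $s-t$ cuts. If $x$ is a basic solution, then $r\le k$.*

*Proof* If $r>k$, the $k$ homogeneous equations

$$\sum_{i=1}^r\lambda_i=0,\qquad \sum_{i=1}^r\lambda_i\,c^h(C^i)=0\quad(h=1,\dots,k-1)$$

have a solution $\lambda\ne0$. Scale it so that $|\lambda_i|\le\alpha_i$ for all $i$. The points $x^\pm=\sum_i(\alpha_i\pm\lambda_i)x^{C^i}$ are convex combinations of incidence vectors and use the same amount of each budget as $x$. Hence both lie in $P$, and $x$ is their midpoint.

Each $C^i$ contains a node that lies in no earlier cut, so the vectors $x^{C^i}$ are linearly independent. Therefore $x^+\ne x^-$, and $x$ is not basic. □

The third lemma supplies the path objective. For an $s-t$ path $Q$, let $d(Q)$ be the sum of $d$ over its arcs. Adding the inequalities $d_{uv}\ge p_u-p_v$ along $Q$ gives

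$$d(Q)\ge p_s-p_t=1\qquad\text{for all }(d,p)\in P.\tag{3}$$

**Lemma 3** *If $G$ has an $s-t$ path and $(d,p)$ is a minimal solution, then $d(Q)=1$ for some $s-t$ path $Q$.*

*Proof* Let $\rho_u$ be the distance from $u$ to $t$ for the arc lengths $d$. It is finite by the hypothesis and Assumption 1. Put $L=\rho_s$, so that $L\ge1$ by (3). Since $\rho_t=0$, $\rho_u-\rho_v\le d_{uv}$ on every arc, and $d/L\le d$, the point $(d/L,\rho/L)$ lies in $P$. Minimality gives $d/L=d$. As $d\neq0$ by (3), we get $L=1$. □

**Proof of Theorem 1** (ii) ⇒ (i). Suppose that $x$ is a fractional minimal basic solution. By Lemma 1, it is a convex combination, with positive weights, of the incidence vectors of $r$ distinct nested cuts. We have $r>1$ because $x$ is fractional, and $r\le k$ by Lemma 2. Since $x$ is an extreme point of $P$, these $r$ vectors cannot all lie in $P$. So one of the cuts is infeasible, and the cuts form a FRACTIONAL set.

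(i) ⇒ (ii). Suppose that a FRACTIONAL set exists. Let $x=(d,p)$ be the minimal basic solution and $C^q$ the infeasible cut given by Definition 2. An integral convex combination of 0–1 vectors equals each of those vectors that has positive weight. Since $d$ satisfies the budgets and $d^{C^q}$ does not, $d$ is not integral.

The set contains two distinct cuts, so $G$ has a node other than $s$ and $t$, and hence an $s-t$ path. Take $Q$ from Lemma 3, and let $c^k$ be $1$ on the arcs of $Q$ and $0$ elsewhere. Then $c^kd=1$, so $x$ is optimal by (3). Thus (i) fails for this objective, which also proves the last assertion. □

We close the section with two companion statements, corresponding to Lemma 4 and Corollary 1 of [1]. Neither is needed for Theorem 1. The first uses the same tie-breaking argument as [1].

**Corollary 1** *If $P\ne\emptyset$ and there is no* FRACTIONAL *set, then for every $c^k:A\to\mathbb Z_+$, relaxation (1) has an integral minimal optimal basic solution.*

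*Proof* Along any line contained in $P$, constraints (1b) force $d$ to be constant, and then also $p_u-p_v$ for every arc $(u,v)$. By (1c) and Assumption 1, $p$ is constant too. Hence $P$ contains no line. As $c^kd\ge0$ on $P$, the optimal face is nonempty, and $\sum_{(u,v)\in A}d_{uv}$ attains its minimum over that face at a vertex $(d,p)$ of $P$.

A solution $(d',p')$ with $d'\le d$ and $d'\ne d$ would be optimal and have a smaller sum. So $(d,p)$ is minimal, and it is integral by Theorem 1. □

The second uses the duality argument by which efficient points are supported by positive weights in multiobjective linear programming (see Isermann [7]).

**Corollary 2** *There is no* FRACTIONAL *set if and only if, for every strictly positive integral $c^k$, all optimal basic solutions of (1) are integral.*

*Proof* For a strictly positive objective, every optimal solution is minimal. Theorem 1 therefore gives the "only if" part.

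Conversely, suppose that a FRACTIONAL set exists. By Theorem 1, there is a fractional minimal basic solution $x^*=(d^*,p^*)$. Being minimal, it solves $\min\{\mathbf 1^{\top}d:(d,p)\in P,\ d\le d^*\}$. Let $y\ge0$ be rational optimal dual multipliers for the constraints $d\le d^*$. By linear programming duality, $x^*$ minimizes $\mathbf 1^{\top}d+y^{\top}(d-d^*)$ over $P$. It is thus optimal for the strictly positive objective obtained from $\mathbf 1+y$ by clearing denominators. □

## 3 Conclusion

Under Assumption 1 and with nonnegative costs, the characterization of Aissi and Mahjoub rests on two facts: a minimal solution is the average of its level sets, and a minimal basic solution has at most $k$ of them. The argument is constructive, since sorting the potentials of a fractional minimal basic solution gives both a FRACTIONAL set and its weights. Deciding from the instance alone whether such a set exists is NP-hard [1, Theorem 2], a separate result that we have not treated here.
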